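# Necessary and sufficient conditions for the convergence of the projection recursion for complementarity problems on polyhedral cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear complementarity problems; Projection onto cones; Polyhedral cones; Isotone projection cones; Iterative methods

**Abstract.** We study the recursion $x^{n+1}=P_K(x^n-f(x^n))$ on a closed convex cone $K$ of a Hilbert space. Let $K$ be polyhedral, that is, the sum of a closed subspace and a finitely generated cone, and let $f$ be arbitrary. We prove that the recursion converges if and only if the distance of $f(x^s)+\dots+f(x^t)$ from the dual cone $K^*$ tends to zero as $t\ge s\to\infty$. It has finite length if and only if the distances of the $f(x^n)$ from $K^*$ are summable. If arbitrary vectors are allowed in place of the $f(x^n)$, each criterion characterizes the polyhedral cones. In finite dimension continuous mappings suffice for this characterization. We also construct continuous mappings $f:K\to K^*$ with a divergent recursion on every nonpolyhedral semialgebraic cone, and on latticial cones arbitrarily close to the positive cone of an $L^2$ space.

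## 1. Introduction

Let $H$ be a real Hilbert space, $K\subseteq H$ a closed convex cone with dual cone $K^*$, and $f:K\to H$. The nonlinear complementarity problem $NCP(f,K)$ asks for a point $x^*\in K$ which is feasible, $f(x^*)\in K^*$, and complementary, $\langle x^*,f(x^*)\rangle=0$. Its solutions are the stationary points of the recursion

$$x^{n+1}=P_K\big(x^n-f(x^n)\big),\qquad x^0\in K, \tag{1}$$

where $P_K$ is the metric projection. For continuous $f$, any limit of (1) therefore solves the problem.

Isac and A.B. Németh [1,2] derived the convergence of such recursions from the order induced by $K$. S.Z. Németh [3, Theorem 1] proved that (1) converges if $K$ is an isotone projection cone, $f$ is continuous and pseudomonotone decreasing, and $f(x^0)\in K$. He pointed out that necessary and sufficient conditions were not known. He also proposed to reach more general cones through a notion of projection pseudomonotone decreasing mapping. The extensions in [4,5] change the order, but still require an isotonicity property of $P_K$. The recent paper [6] compares only the norms of projections, and obtains existence theorems in this way.

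We answer Németh's question for polyhedral cones, with no assumption on $f$ or $x^0$. By Theorem 1, the recursion converges if and only if

$$\lim_{s\to\infty}\ \sup_{t\ge s}\ \operatorname{dist}\big(f(x^s)+\dots+f(x^t),K^*\big)=0 .$$

Moreover, with a constant $C$ depending only on $K$,

$$\sum_n\operatorname{dist}\big(f(x^n),K^*\big)\le\sum_n\|x^{n+1}-x^n\|\le C\Big(\|x^0\|+\sum_n\operatorname{dist}\big(f(x^n),K^*\big)\Big).$$

In particular, on a polyhedral cone feasible iterates always converge.

Theorem 2 shows that, for the recursion driven by arbitrary vectors, neither criterion holds on any other closed convex cone of a Hilbert space. Theorem 3 shows the same for continuous mappings in finite dimension, and gives divergent feasible iterates on every nonpolyhedral semialgebraic cone. Theorem 4 shows that, in infinite dimension, an arbitrarily small linear perturbation of a self-dual isotone projection cone can destroy even weak convergence of feasible iterates.

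The closest earlier results come from two other subjects. Products of projections onto finitely many affine subspaces of $\mathbb R^m$ have bounded orbits [7,8]. For linear subspaces these orbits have finite length [9,10], and Bauschke and Tung [11] extended this to polyhedral cones. In those results the operators come from a finite list, up to relaxation, whereas the values of $f$ are unrestricted.

In continuous time, (1) corresponds to the Skorokhod problem, whose solution map is Lipschitz for normal reflection in a polyhedron [12,13]. Atar, Budhiraja and Dupuis [14, Theorem 3.2] proved convergence to $0$ when, in our notation, the driving vectors stay in $K^*$ at a fixed distance from its boundary. That hypothesis excludes nonzero solutions. Our convergence criterion can be viewed as a one-sided form of the noise condition of Kushner and Clark [15].

## 2. Preliminaries

We write $x\le y$ if $y-x\in K$, and $K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}$. The cone is *pointed* if $K\cap(-K)=\{0\}$. A pointed cone is an *isotone projection cone* if $x\le y$ implies $P_Kx\le P_Ky$. Such a cone satisfies $K\subseteq K^*$ [1]. A cone is *latticial* if its order makes $H$ a lattice, and *regular* if its decreasing sequences converge.

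A mapping $f:K\to H$ is *monotone decreasing* if $x\le y$ implies $f(y)\le f(x)$. It is *pseudomonotone decreasing* if $x\le y$ and $f(y)\in K$ imply $f(x)\in K$.

By Moreau's theorem [16], $z=P_Ku$ if and only if $z\in K$, $z-u\in K^*$ and $\langle z,z-u\rangle=0$. It gives

$$P_Ku=u+P_{K^*}(-u),\qquad \langle u,v\rangle\le\langle P_Ku,v\rangle\quad(v\in K). \tag{2}$$

We put

$$d(u)=\operatorname{dist}(u,K^*)=\|P_K(-u)\|=\max\{-\langle u,v\rangle: v\in K,\ \|v\|\le1\}. \tag{3}$$

This function is subadditive and positively homogeneous.

Let $L=K\cap(-K)$ and $K_1=K\cap L^\perp$. Then $K_1$ is pointed, $K=L+K_1$ and $P_K=P_L+P_{K_1}$. We call $K$ *polyhedral* if $K_1$ is finitely generated. In $\mathbb R^m$ this is the usual notion.

A *face* of $K$ is a convex subcone $F$ such that $a,b\in K$ and $a+b\in F$ imply $a,b\in F$. It satisfies $K\cap(F-F)=F$. The faces $K\cap w^\perp$ with $w\in K^*$ are called *exposed*. By Straszewicz's theorem, a pointed closed convex cone of finite dimension is the closure of the cone generated by its exposed rays [17, Corollary 18.7.1].

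An *orbit* with *inputs* $y^n\in H$ is a finite or infinite sequence with $x^0\in K$ and $x^{n+1}=P_K(x^n-y^n)$. Equivalently, all $x^n$ lie in $K$ and

$$y^n=x^n-x^{n+1}+w^n,\qquad w^n\in K^*,\qquad\langle w^n,x^{n+1}\rangle=0. \tag{4}$$

We call the $w^n$ the *multipliers* and $\sum\|x^{n+1}-x^n\|$ the *length*. The orbit is *feasible* if all inputs belong to $K^*$. From (4) we obtain

$$\|x^n\|^2-\|x^{n+1}\|^2=\|x^n-x^{n+1}\|^2+2\langle y^n,x^{n+1}\rangle, \tag{5}$$

an identity also used in [6], and

$$\langle x^{n+1},v\rangle\ge\langle x^n,v\rangle\quad\text{if } v\in K\text{ and }\langle y^n,v\rangle=0. \tag{6}$$

Finally, for $a<b\le\infty$ let

$$\omega(a,b)=\sup\{d(y^s+\dots+y^t):a\le s\le t<b\}.$$

## 3. Main results

We begin with three lemmas. The first turns feasible orbits into instances of (1).

**Lemma 1.** *Consider a feasible orbit which is either finite, or not eventually constant and such that $y^n\to0$. After deleting repeated terms, it is generated by (1) for some continuous $f:K\to K^*$.*

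**Proof.** After the deletion, the numbers $r_n=\|x^n\|$ strictly decrease by (5). Define $g:[0,\infty)\to K^*$ by $g(r_n)=y^n$ for each input, $g=0$ on $[0,\inf r_n]$ and $g=y^0$ on $[r_0,\infty)$. Interpolate affinely between consecutive $r_n$. Then $g$ is continuous, and we take $f(x)=g(\|x\|)$. $\square$

The next lemma is known in substance; see [7,8,12] for (a) and [9,10] for (b). We prove it with a Lyapunov function of the kind used for the stop operator [13].

**Lemma 2.** *Let $\mathcal L$ be a finite family of subspaces of a Euclidean space $X$. There is a constant $\beta$ such that, for all $L_1,L_2,\ldots\in\mathcal L$:*

(a) *if $g_0=0$ and $g_k=P_{L_k}(g_{k-1}+u_k)-u_k$ with $\|u_k\|\le1$, then $\|g_k\|\le\beta$;*

(b) *if $h_k=P_{L_k}h_{k-1}$, then $\sum\|h_k-h_{k-1}\|\le\beta\|h_0\|$.*

**Proof.** (a) We may assume that $\mathcal L$ contains $X$ and is closed under intersections. Choose $\kappa>0$ with

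$$\operatorname{dist}(g,M\cap M')^2\le\kappa\big(\operatorname{dist}(g,M)^2+\operatorname{dist}(g,M')^2\big)$$

for all $g\in X$ and $M,M'\in\mathcal L$. Choose numbers $a_M\ge0$ with $a_X=0$ and $a_{M'}>a_M+\kappa(a_M+1)$ whenever $M'\subsetneq M$. Put

$$V(g)=\max_{M\in\mathcal L}\big(\|P_Mg\|^2+a_M\big).$$

Let $M$ attain the maximum at $g_k$. Comparison with $X$ gives $\operatorname{dist}(g_k,M)^2\le a_M$. Also $\operatorname{dist}(g_k,L_k)\le1$. If $M'=M\cap L_k$ were different from $M$, we would have

$$\|P_{M'}g_k\|^2+a_{M'}\ge\|g_k\|^2-\kappa(a_M+1)+a_{M'}>\|g_k\|^2+a_M\ge V(g_k),$$

which is impossible. Hence $M\subseteq L_k$, so $P_Mg_k=P_Mg_{k-1}$ and $V(g_k)\le V(g_{k-1})$. Therefore $\|g_k\|^2\le V(0)=:\beta^2$.

(b) Fix $N$ and choose $\|u_k\|\le1$ with $\langle u_k,h_k-h_{k-1}\rangle=\|h_k-h_{k-1}\|$. Put $g_N=0$ and $g_{k-1}=P_{L_k}(g_k+u_k)-u_k$. Then $\langle g_k+u_k,h_k\rangle=\langle g_{k-1}+u_k,h_{k-1}\rangle$. Summing and using (a), we get

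$$\sum_{k=1}^N\|h_k-h_{k-1}\|=\langle g_0,h_0\rangle\le\beta\|h_0\|.\qquad\square$$

**Lemma 3.** *Let $K$ be finitely generated. There is a constant $\gamma$ such that, for all $h_a,\dots,h_{b-1}\in K$ and $y^a,\dots,y^{b-1}\in H$,*

$$-\sum_{k=a}^{b-1}\langle h_k,y^k\rangle\le\gamma\,\omega(a,b)\Big(\|h_a\|+\sum_{k=a}^{b-2}\|h_{k+1}-h_k\|\Big).$$

**Proof.** Triangulate $K$ into finitely many simplicial cones, with unit generators $e_1,\dots,e_r$. This gives a representation $h=\sum_i\alpha_i(h)e_i$ in which the $\alpha_i:K\to[0,\infty)$ are continuous and piecewise linear. In particular they are Lipschitz and vanish at $0$.

Fix $i$ and put $b_k=\alpha_i(h_k)$. For $\tau>0$, let $m(\tau)$ be the number of maximal blocks of consecutive integers in $\{k:b_k>\tau\}$. By (3), the sum of $-\langle e_i,y^k\rangle$ over one block is at most $\omega(a,b)$. Thus

$$-\sum_kb_k\langle e_i,y^k\rangle\le\omega(a,b)\int_0^\infty m(\tau)\,d\tau=\omega(a,b)\Big(b_a+\sum_k(b_{k+1}-b_k)^+\Big).$$

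Summing over $i$ completes the proof. $\square$

**Theorem 1.** *Let $K\subseteq H$ be a polyhedral cone. There is a constant $C$ such that, for every orbit and all $n_0<n_1<\dots<n_J$,*

$$\sum_{j=1}^J\|x^{n_j}-x^{n_{j-1}}\|\le C\Big(\|x^{n_0}\|+\sum_{j=1}^J\omega(n_{j-1},n_j)\Big). \tag{7}$$

*Consequently, an infinite orbit*

(a) *converges if and only if $\omega(n,\infty)\to0$;*

(b) *has finite length if and only if $\sum d(y^n)<\infty$.*

*In particular, these criteria apply to (1) for every $f:K\to H$ and every $x^0\in K$.*

**Proof.** The component of $x^b-x^a$ in $L=K\cap(-K)$ is $-P_L(y^a+\dots+y^{b-1})$, and its norm is at most $\omega(a,b)$. The components in $K_1$ form an orbit of $K_1$ whose inputs are the projections of the $y^n$ onto the span of $K_1$. By (3), its function $\omega$ is no larger than the original one. We may therefore assume that $H$ has finite dimension. We may also assume $n_0=0$.

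We test the orbit against a sequence constructed backwards in time. (Convex duality is used for the Skorokhod problem in [18].) Let $N=n_J$. For $n_{j-1}\le k<n_j$, let $u_k$ be the unit vector in the direction of $x^{n_j}-x^{n_{j-1}}$, or $0$ if this difference vanishes. The face $F_k=K\cap(w^k)^\perp$ contains $x^{k+1}$. Define

$$g_N=0,\qquad h_k=P_{F_k}(g_{k+1}+u_k),\qquad g_k=h_k-u_k\qquad(k=N-1,\dots,0).$$

For a face $F$ and a vector $u$ we have $P_Fu=P_{\operatorname{span}G}\,u$, where $G$ is the face containing $P_Fu$ in its relative interior. Apply Lemma 2 to the spans of the faces of $K$. Part (a) gives $\|g_k\|\le\beta$ and $\|h_k\|\le\beta+1$. If $k$ and $k+1$ belong to the same interval $[n_{j-1},n_j)$, then $h_k=P_{F_k}h_{k+1}$. By part (b), the length of the sequence $(h_k)$ within each such interval is at most $\beta(\beta+1)$.

By (2) and (4),

$$\langle g_{k+1}+u_k,x^{k+1}\rangle\le\langle h_k,x^{k+1}\rangle=\langle g_k+u_k,x^k\rangle-\langle h_k,y^k\rangle. \tag{8}$$

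We sum over $k$ and apply Lemma 3 on each interval:

$$\begin{aligned}\sum_j\|x^{n_j}-x^{n_{j-1}}\|&=\sum_k\langle u_k,x^{k+1}-x^k\rangle\le\langle g_0,x^0\rangle-\sum_k\langle h_k,y^k\rangle\\&\le\beta\|x^0\|+\gamma(\beta+1)^2\sum_j\omega(n_{j-1},n_j).\end{aligned}$$

This proves (7).

By (4), $d(y^s+\dots+y^t)\le\|x^s-x^{t+1}\|$, so both conditions are necessary. Sufficiency in (b) is (7) with $n_j=j$.

For sufficiency in (a), suppose that $\omega(n,\infty)\to0$ and that the orbit is not a Cauchy sequence. There is an $\varepsilon>0$ such that every term has a later term at distance at least $\varepsilon$. Choose $n_0$ with $C\omega(n_0,\infty)\le\varepsilon/2$, and then successively $n_j>n_{j-1}$ with $\|x^{n_j}-x^{n_{j-1}}\|\ge\varepsilon$. Now (7) gives $J\varepsilon/2\le C\|x^{n_0}\|$ for every $J$, a contradiction. $\square$

The same argument covers the projection method for variational inequalities on polyhedra.

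**Corollary 1.** *Let $Q\subseteq\mathbb R^m$ be a polyhedron, $x^0\in Q$ and $x^{n+1}=P_Q(x^n-y^n)$. The sequence converges if and only if, for some $p\in Q$, we have $\omega(n,\infty)\to0$ with respect to the cone $K$ generated by $Q-p$.*

**Proof.** Write $y^n=x^n-x^{n+1}+w^n$. Then $x^{n+1}$ belongs to the face $Q_n$ of $Q$ on which $\langle w^n,\cdot\rangle$ is minimal. If $x^n\to p$, then $p\in Q_n$ for large $n$, because there are finitely many faces and they are closed. For these $n$ we have $w^n\in K^*$, and necessity follows as above.

For sufficiency, translate so that $p=0$. Let $F_k$ be the closed cone generated by $Q_k$. These cones form a finite family of polyhedral subcones of $K$, and $\langle w^k,\cdot\rangle\le0$ on $F_k$. Hence (8) holds with its equality replaced by "$\le$". The rest of the proof is unchanged, with Lemma 2 applied to the spans of the faces of these cones. $\square$

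We next extend [3, Theorem 1] to all polyhedral cones. Its hypothesis on $f$ has to be reformulated for this, because with the original hypothesis the theorem holds for isotone projection cones only.

**Proposition 1.** *Let $K\subseteq H$ be a pointed closed convex cone which is not an isotone projection cone. There are a continuous monotone decreasing $f:K\to H$ and $x^0\in K\cap f^{-1}(K)$ such that $\|x^n\|\to\infty$ in (1).*

**Proof.** Suppose first that $P_K(x-y)\le x$ for all $x,y\in K$. Following the idea of [19], we show that $P_K$ is then isotone. Let $a\le b$, $x=P_Ka$, $z=P_Kb$ and $w=P_{K^*}(x-z)$. By (2), the vectors

$$z+w=x+P_K(z-x),\qquad x-w=z-P_K(z-x)$$

belong to $K$. Moreau's theorem yields $\langle z-b,w\rangle\ge0\ge\langle x-a,w\rangle$. Hence $\|w\|^2=\langle x-z,w\rangle\le\langle a-b,w\rangle\le0$, and so $x\le z$.

Thus there are $x^0,y\in K$ such that $z=P_K(x^0-y)\not\le x^0$. In particular $z\ne0$. The function $\varphi(u)=\operatorname{dist}(x^0-u,K)/\operatorname{dist}(x^0-z,K)$ is continuous and increasing. Therefore

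$$f(u)=(1-2\varphi(u))^+\,y-(2\varphi(u)-1)^+\,u$$

is continuous and monotone decreasing on $K$. We have $f(x^0)=y$ and $x^1=z$. Since $\varphi(tz)\ge1$ for $t\ge1$, each further step multiplies the iterate by a number which is at least $2$. $\square$

**Definition 1.** Let $D\subseteq K^*$ be a cone. A mapping $f:K\to H$ is *projection pseudomonotone decreasing* with respect to $D$ if $x\in K$, $f(x)\in D$ and $y\in D$ imply $f(P_K(x-y))\in D$.

**Remark 1.** If $K$ is an isotone projection cone, then $\{P_K(x-y):y\in K\}=\{z:0\le z\le x\}$. For $D=K$, Definition 1 is then exactly the definition of a pseudomonotone decreasing mapping.

**Corollary 2.** *Let $K$ be polyhedral, $f$ continuous and projection pseudomonotone decreasing with respect to $D$, and $x^0\in K\cap f^{-1}(D)$. Let $\lambda_n>0$ and $\sum\lambda_n=\infty$. Then the sequence $x^{n+1}=P_K(x^n-\lambda_nf(x^n))$ has length at most $C\|x^0\|$ and converges to a solution of $NCP(f,K)$.*

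**Proof.** By induction the orbit is feasible. Theorem 1 gives the bound and a limit $x^*$, and $f(x^*)\in K^*$. By (5), $\sum\lambda_n\langle f(x^n),x^{n+1}\rangle<\infty$. Hence $\langle f(x^*),x^*\rangle=0$. $\square$

**Example 1.** Take $D=K^*$. Every mapping $f:K\to K^*$ satisfies Definition 1. This includes the gradient of any continuously differentiable function which is increasing for the order of $K$. If $K$ has interior points and $g:K\to K^*\setminus\{0\}$, then $f(x)=(r-\|x\|)g(x)$ satisfies it too. Indeed, $f(x)\in K^*$ means $\|x\|\le r$, and this is preserved by (5).

**Remark 2.** Under the hypotheses on $K$, $f$ and $x^0$ in Corollary 2, the extragradient iteration mentioned in [3],

$$\bar x^n=P_K(x^n-\lambda f(x^n)),\qquad x^{n+1}=P_K(x^n-\lambda f(\bar x^n)),$$

is also a feasible orbit. It thus converges for every $\lambda>0$. If $\lambda f$ is a contraction, the limits of $x^n$ and $\bar x^n$ coincide and solve $NCP(f,K)$. Theorem 1(a) also shows that convergence persists when inputs from $K^*$ are perturbed by the terms of a convergent series.

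We turn to the converse of Theorem 1. **In Lemmas 4–6, $H$ is separable and $K$ is pointed.** Let $\mathcal F$ be the family of cones obtained from $K$ by passing finitely many times to an exposed face. Its members are closed faces of $K$. For $F\in\mathcal F$, let $H_F$ be the closure of $F-F$. We call $c\in F$ a *centre* of $F$ if $c+v\in F$ for all $v\in H_F$ with $\|v\|\le1$.

**Lemma 4.** *Suppose that every $F\in\mathcal F$ has a centre $c_F$, and that these centres form a bounded set. Suppose also that, for some $\delta>0$, the centres of distinct exposed faces of any one member of $\mathcal F$ are at least $\delta$ apart.*

(a) *If $K$ has finite dimension, then it is finitely generated.*

(b) *Let $F\in\mathcal F$ have infinite dimension and let $p\in F\setminus\{0\}$. There are $t>0$, a point $c'$ with $\|c'-c_F\|\le1/2$, and a unit vector $w\in F^*$ such that $E=F\cap w^\perp$ has infinite dimension and*

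$$c'-tp\in E,\qquad t\langle w,p\rangle\ge1/2 .$$

*In particular $E\neq F$.*

**Proof.** (a) By compactness $K$ has finitely many exposed faces, and Straszewicz's theorem applies.

(b) By separability $F$ has countably many exposed faces. Baire's theorem gives $c'\in H_F$, within $1/2$ of $c_F$, which lies outside $H_G+\mathbb Rp$ for every finite-dimensional exposed face $G$ of $F$. The point $c'$ is interior to $F$ in $H_F$. Since $-p\notin F$, the point $c'-tp$ lies on the boundary of $F$ in $H_F$ for some $t>0$.

Let $w\in F^*\cap H_F$ be a unit vector supporting $F$ at this point. The choice of $c'$ shows that $F\cap w^\perp$ has infinite dimension. As $c_F-w\in F$, we have $\langle w,c_F\rangle\ge1$. Hence $t\langle w,p\rangle=\langle w,c'\rangle\ge1/2$. $\square$

**Lemma 5.** *If every orbit with $\omega(n,\infty)\to0$ converges, then $K$ is finitely generated.*

**Proof.** For $c\in K$ put

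$$N(c)=\{w\in K^*:\langle w,p\rangle=0\text{ for some }p\in K\text{ with }\|p-c\|\le1\},\qquad L(c)=N(c)^\perp .$$

We have

$$x\in K+L(c),\quad\|x-c\|\le1\quad\Longrightarrow\quad x\in K. \tag{9}$$

Indeed, $\|P_Kx-c\|\le1$, so $w=P_Kx-x\in N(c)$ and $0\le\langle w,x\rangle=-\|w\|^2$.

In particular, if $c\in F\in\mathcal F$, $v\in L(c)$ and $\|v\|\le1$, then $c\pm v$ belong to $K$ and hence to $F$. Thus

$$L(c)\subseteq F-F\qquad(c\in F). \tag{10}$$

A *move* is a passage from $c\in K$ to $c'\in K$ with $\|c'-c\|\le1$ and $c'-c\perp L(c)$. Let $R$ be the set of points reachable from $0$ by finitely many moves.

*Step 1: $R$ is bounded.* Let $0=c_0,\dots,c_m$ be joined by moves. Since $c_{j+1}-c_j$ lies in the closed span of $N(c_j)$, we can write, with a finite sum,

$$c_{j+1}-c_j=\sum_iw_{ji}-z_j+e_j,\qquad w_{ji}\in N(c_j),\quad z_j\in K^*,\quad\|e_j\|\le1/m .$$

Choose $p_{ji}\in K\cap w_{ji}^\perp$ with $\|p_{ji}-c_j\|\le1$. By (4), the list

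$$c_0,p_{01},p_{02},\dots,c_1,p_{11},p_{12},\dots,c_m$$

becomes an orbit if the step arriving at $p_{ji}$ has multiplier $w_{ji}$ and the other steps have multiplier $0$. We say that $c_j$ and the $p_{ji}$ form stage $j$.

Consider the sum of the inputs leading from a term $x$ of stage $j$ to a later term $x'$ of stage $l$. If $l=j$, it lies in $x-x'+K^*$. If $l>j$, it contains all multipliers of the intermediate stages, so it lies in

$$(x-c_{j+1})+(c_l-x')-\sum_{j<i<l}e_i+K^* .$$

In either case its distance from $K^*$ is at most $4$.

Since $K$ is pointed, $K^*-K^*$ is dense. Hence $d(c_m+w)\le1$ for some $w\in K^*$. One more step, with input $c_m+w$, returns to $0$. We have obtained an orbit from $0$ to $0$ through $c_m$ with $\omega\le5$.

If $R$ were unbounded, scaling would give, for each $k$, an orbit from $0$ to $0$ through a unit vector with $\omega\le2^{-k}$. Their concatenation diverges. It satisfies $\omega(n,\infty)\to0$ by the subadditivity of $d$, contrary to the hypothesis.

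*Step 2: if $F\in\mathcal F$, $c\in R\cap F$ and $F\not\subseteq L(c)$, then some $c'\in R\cap F$ satisfies $\|c'\|^2\ge\|c\|^2+1$.* Take $u=c$ if $c\notin L(c)$, and any $u\in F\setminus L(c)$ otherwise. Let $v$ be the unit vector in the direction of $u-P_{L(c)}u$. Then $\langle v,c\rangle\ge0$. The point $c'=c+v$ belongs to $K$ by (9) and to $F-F$ by (10). Hence it belongs to $R\cap F$.

*Step 3: conclusion.* Starting from $0$, Step 2 can be repeated only finitely often. So for each $F\in\mathcal F$ there is $c_F\in R\cap F$ with $L(c_F)=F-F=H_F$. By the argument preceding (10), $c_F$ is a centre.

Suppose that $E,F\in\mathcal F$ and $\|c_E-c_F\|<1$. For small $v\in H_F$, (9) gives $c_E\pm v\in K$, and hence $c_E\pm v\in E$. Thus $F\subseteq K\cap(E-E)=E$, and by symmetry $E=F$. Lemma 4 therefore applies.

Put $\mu(F)=\sup\{\|c\|^2:c\in R\cap F\}$. If $E\subsetneq F$, then (10) and Step 2 give $\mu(F)\ge\mu(E)+1$. Since $\mu(K)<\infty$, there is no infinite strictly decreasing chain in $\mathcal F$. By Lemma 4(b), $K$ has finite dimension, and by Lemma 4(a) it is finitely generated. $\square$

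**Lemma 6.** *If, for some $C\ge1$, every finite feasible orbit has length at most $C\|x^0\|$, then $K$ is finitely generated.*

**Proof.** *Step 1: passage to faces.* Let $F=K\cap w^\perp$ with $w\in K^*$. The sets $K^*-sw$ increase with $s$, and their union is dense in $F^*$ by the bipolar theorem. Projections onto increasing closed convex sets converge in norm to the projection onto the closure of their union. By (2),

$$P_K(u-sw)=u+P_{K^*-sw}(-u)\longrightarrow u+P_{F^*}(-u)=P_Fu\qquad(s\to\infty).$$

It follows that, for $y\in F^*$, the point $P_F(x-y)$ is a limit of points $P_K(x-y')$ with $y'\in K^*$. By induction this holds for every $F\in\mathcal F$. Since $P_K$ is nonexpansive, every finite sequence of the form

$$x^0\in K,\qquad x^{n+1}=P_{F_n}(x^n-y^n),\qquad F_n\in\mathcal F,\quad y^n\in F_n^*, \tag{11}$$

is a limit of feasible orbits starting from $x^0$. Hence all sequences (11) have length at most $C\|x^0\|$.

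*Step 2: every nonzero $F\in\mathcal F$ has a centre $c_F\in F^*$ with $1\le\|c_F\|\le C$.* In this step we work in $H_F$ and take the dual cone there. It is nonzero because $F$ is pointed. By (2), $P_{F^*}$ maps $F-F$ into itself, so $F^*\cap(F-F)$ is dense in $F^*$.

Let $y_1,\dots,y_r\in F^*\cap(F-F)$ have sum $y$. Put $p=P_Fy$ and $y_0=p-y\in F^*\cap(F-F)$. Choose $b\in F$ with $b-(y_0+\dots+y_i)\in F$ for all $i$. Starting from $p+b/n$, subtract $y_0/n,\dots,y_r/n$ in turn, and perform this cycle $n$ times. The points obtained are

$$(1-j/n)\,p+(b-y_0-\dots-y_i)/n\in F\qquad(0\le j<n),$$

so they form a sequence (11). Letting $n\to\infty$, we get

$$\|y_1\|+\dots+\|y_r\|\le C\|p\|\le C\|y_1+\dots+y_r\|.$$

By density, this holds for all $y_i\in F^*$. Let $q$ be the point of least norm in the closed convex hull of the unit vectors of $F^*$. Then $1/C\le\|q\|\le1$. The vector $c_F=q/\|q\|^2$ satisfies $\langle c_F,y\rangle\ge\|y\|$ on $F^*$, so it is a centre. For the zero face we take the centre $0$.

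*Step 3: Lemma 4 applies with $\delta=1/(2C^2)$.* Let $E=F\cap w^\perp$ and $E'=F\cap(w')^\perp$ be exposed faces of $F\in\mathcal F$ with $E\not\subseteq E'$. Put $\rho=\|c_E-c_{E'}\|$. Consider the orbit of the cone $F$ which starts from $c_E$ and has the inputs $w,w',w,w',\dots$. Its length is at most $C^2$. By (5), its limit $z$ belongs to $E\cap E'$ and $\|z\|\le\|c_E\|$.

By (6), each increment has nonnegative inner product with $c_E$ or with $c_{E'}$. Hence $\langle z-c_E,c_E\rangle\ge-C^2\rho$, and therefore $\|z-c_E\|^2\le2C^2\rho$. If $\rho<\delta$, then $z$ is interior to $E$ in $H_E$. The functional $\langle w',\cdot\rangle$ is nonnegative on $E$ and vanishes at $z$, so it vanishes on $E$. This contradicts $E\not\subseteq E'$.

*Step 4: for every infinite-dimensional $F\in\mathcal F$ and $e\in H$, there is an infinite-dimensional $E\in\mathcal F$ with $E\subseteq F$ and $\langle c_E,e\rangle\le1$.* Suppose not, and put $p=P_Fe$. By (2), $\langle c_E,p\rangle>1$ for all infinite-dimensional $E\subseteq F$ in $\mathcal F$. In particular $p\ne0$.

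Take $t,c',w,E$ from Lemma 4(b). Since $c_E\in E^*$,

$$0\le\langle c_E,c'-tp\rangle\le2C^2-t .$$

Thus $\langle w,p\rangle\ge1/(4C^2)$. For $v\in E$ we have $\langle v,e\rangle\le\langle v,p-\langle w,p\rangle w\rangle$. By (3), applied to $E$,

$$\|P_Ee\|^2\le\|P_Fe\|^2-\frac1{16C^4}.$$

The argument can be repeated indefinitely with $E$ in place of $F$, which is absurd.

*Step 5: conclusion.* Suppose that $K$ has infinite dimension. Step 4 gives faces $F_1\supseteq F_2\supseteq\cdots$ whose centres satisfy $\langle c_j,c_1+\dots+c_{j-1}\rangle\le1$. Hence

$$\|c_1+\dots+c_m\|^2\le m(C^2+2).$$

The points $z_j=c_j+\dots+c_m$, with $z_{m+1}=0$, satisfy $z_{j+1}=P_{F_j}(z_j-c_j)$. They form a sequence (11) of length at least $m$. So $m\le C\sqrt{m(C^2+2)}$ for every $m$, a contradiction. Lemma 4(a) finishes the proof. $\square$

**Theorem 2.** *For a closed convex cone $K$ in an arbitrary real Hilbert space, the following are equivalent.*

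(i) *$K$ is polyhedral.*

(ii) *Every orbit with $\omega(n,\infty)\to0$ converges.*

(iii) *Every orbit with $\sum d(y^n)<\infty$ has finite length.*

(iv) *There is a constant $C$ such that (1) has length at most $C\|x^0\|$ for every continuous $f:K\to K^*$ and every $x^0\in K$.*

**Proof.** By Theorem 1, (i) implies the other statements.

Each of (iii) and (iv) implies a bound $C\|x^0\|$ for the lengths of all finite feasible orbits. For (iv) this is Lemma 1. If there is no such bound, scaling gives finite feasible orbits of length at least $1$ contained in the balls of radius $2^{-k}$ about $0$. Join the last point $x$ of each to the first point $x'$ of the next by the input $x-x'$. The resulting orbit contradicts (iii).

Suppose now that $K$ is not polyhedral, and let $L=K\cap(-K)$. Choose a separable closed subspace $H_0\subseteq L^\perp$ with $P_K(H_0)\subseteq H_0$. We require it to contain $K_1$ if $K_1$ has finite dimension, and infinitely many linearly independent vectors of $K_1$ otherwise. To obtain it, close a suitable countable set under $P_K$ and rational linear combinations, and take the closure.

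The cone $K_0=K\cap H_0$ is pointed and not finitely generated, and $P_K=P_{K_0}$ on $H_0$. By (3), every orbit of $K_0$ in $H_0$ is an orbit of $K$ with the same values of $d$ and $\omega$. Lemmas 5 and 6, applied to $K_0$, show that (ii), (iii) and (iv) fail. $\square$

In finite dimension the counterexamples can be realized by (1) with a continuous mapping. Parts (b) and (c) below use the familiar device of turning a vector through many small angles, as in [20].

**Theorem 3.** *Let $K\subseteq\mathbb R^m$ be a nonpolyhedral closed convex cone.*

(a) *There are a continuous $f:K\to\mathbb R^m$ and $x^0\in K$ for which (1) satisfies $\omega(n,\infty)\to0$ and $\|x^n\|\to\infty$.*

(b) *There are a continuous $f:K\to K^*$ and $x^0\in K$ for which (1) has infinite length.*

(c) *If $K$ is semialgebraic, there are a continuous $f:K\to K^*$ and $x^0\in K$ for which (1) is bounded and divergent.*

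**Proof.** It suffices to construct the orbits for $K_1$ in $L^\perp$, since all our mappings will depend only on $\|x\|$. So let $K$ be pointed. By Straszewicz's theorem, the set $S$ of unit vectors spanning exposed rays is infinite. Choose distinct $a_n\in S$ with $\delta_n=\|a_{n+1}-a_n\|\le2^{-n}$.

(a) Let $v_n\in K^*$ expose the ray of $a_n$. The functional defined by $v_n+v_{n+1}$ is positive on $K\setminus\{0\}$, so this vector is interior to $K^*$. Choose an increasing positive sequence $\sigma_n$ such that the ball of radius $2\sqrt{n+1}$ about $\sigma_n(v_n+v_{n+1})$ lies in $K^*$.

Take $x^n=\sqrt n\,a_n$ and $w^n=\sigma_{n+1}v_{n+1}$, and define $y^n$ by (4). Every sum of two or more consecutive inputs belongs to $K^*$. Also $d(y^n)\le\|x^{n+1}-x^n\|\to0$. Hence $\omega(n,\infty)\to0$. Put $f(x)=g(\|x\|)$, where $g$ is piecewise affine and $g(\sqrt n)=y^n$.

(b), (c) Let $e_k\in S$ satisfy $\sum\|e_{k+1}-e_k\|^2<\infty$. After discarding initial terms, the sum is at most $1/2$. We construct a feasible orbit through points $z_0=e_0,z_1,z_2,\dots$.

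From $z_{k-1}$, use repeatedly an input $v\in K^*$ which exposes the ray of $e_k$ and has norm at most $1/k$. By (5), the iterates stay in the unit ball and their inner products with $v$ tend to $0$. By compactness, their distances from the ray tend to $0$. Stop at a point $z_k$ such that

$$\varepsilon_k:=\|z_k-\lambda_ke_k\|\le2^{-k-2},\qquad\text{where }\lambda_k=\langle z_k,e_k\rangle\le1 .$$

With $\lambda_0=1$ and $\varepsilon_0=0$, (6) gives

$$\lambda_k\ge\langle z_{k-1},e_k\rangle\ge\lambda_{k-1}-\tfrac12\|e_k-e_{k-1}\|^2-\varepsilon_{k-1}.$$

Hence $\lambda_k\ge1/2$ for all $k$, and

$$\|z_k-z_l\|\ge\tfrac12\|e_k-e_l\|-\varepsilon_k-\varepsilon_l .$$

The orbit therefore has infinite length if $(e_k)$ does, and diverges if $(e_k)$ does. Its inputs tend to $0$, so Lemma 1 applies.

For (b), let $(e_k)$ pass from $a_j$ to $a_{j+1}$ by an odd number of jumps between these two points, this number lying in $[1/\delta_j,1/\delta_j+2]$. The jumps are square summable but not summable.

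For (c), the set $S$ is semialgebraic by the Tarski–Seidenberg theorem. Being infinite, it contains a nonconstant $C^1$ arc $\Gamma:[-1,1]\to S$. Take $e_k=\Gamma(\sin\log(k+1))$. $\square$

**Example 2.** Theorem 3(c) applies to the Lorentz cone in $\mathbb R^m$, $m\ge3$, and to the cone of positive semidefinite matrices of order at least $2$. These cones are self-dual, so the mapping obtained is also pseudomonotone decreasing.

In finite dimension latticial cones are polyhedral, so their feasible orbits converge. On the positive cone of an $L^2$ space, (1) converges for every continuous mapping of the cone into itself, by [3, Theorem 1]. The last theorem shows that this fact is unstable. Its proof uses a logarithmic kernel in the manner of Menshov's divergent orthogonal series [21].

**Theorem 4.** *There is a separable $L^2$ space $H$, with positive cone $H_+$, having the following property. For every $\varepsilon>0$ there is an invertible operator $A$ with $\|A-I\|\le\varepsilon$ such that, on the latticial and regular cone $K=A(H_+)$, the recursion (1) fails to converge weakly for some continuous $f:K\to K^*$ and some $x^0\in K$.*

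**Proof.** *The kernels.* For $s\ge1$, choose $M_s$ with $h_s=\sum_{n=1}^{M_s}1/n\in[s,s+1]$, and put $k_s=2M_s+1$. On the cyclic group $\mathbb Z_{k_s}$, with the uniform probability measure, define

$$\phi_s(j)=\frac1{h_s}\sum_{n=1}^{M_s}\frac1n\cos\frac{2\pi nj}{k_s}.$$

This function has mean zero, $\|\phi_s\|_2\le1/h_s$ and $\phi_s(0)=1$. For $j\neq0$ the cosines sum to $-1/2$. Using $1/n\ge1/M_s$, we get

$$1-\phi_s(j)\ge\frac{M_s+1/2}{h_sM_s}\ge\frac1{h_s}\qquad(j\ne0). \tag{12}$$

The Fourier coefficients of $\psi_s=\phi_s-\phi_s(\cdot+1)$ have modulus at most $\pi/(h_sk_s)$. By Parseval's identity,

$$\Big\|\sum_{t=1}^{k_s}b_t\,\psi_s(\cdot-t)\Big\|_2\le\frac{\pi}{h_s\sqrt{k_s}}\Big(\sum_tb_t^2\Big)^{1/2}. \tag{13}$$

*A divergent sequence in the plane.* For $s\ge0$ put $\alpha_s=\pi/4+\frac15\sin\log(s+1)$ and $v_s=(\cos\alpha_s,\sin\alpha_s)$. Let $u_0=v_0$ and $u_s=\langle u_{s-1},v_s\rangle v_s$. Since $|\alpha_s-\alpha_{s-1}|\le1/(5s)$, the norms $\|u_s\|\le1$ decrease to a positive limit. Hence $(u_s)$ diverges.

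Both coordinates of $u_s$ are at least $\|u_s\|/2$, and

$$\|u_{s-1}-u_s\|=\|u_s\|\tan|\alpha_s-\alpha_{s-1}|\le\frac{\|u_s\|}{4s}\le\frac{\|u_s\|}{2h_s}.$$

Thus, with the inequality understood coordinatewise,

$$u_{s-1}\ge(1-1/h_s)\,u_s,\qquad u_{s-1}-u_s\perp u_s. \tag{14}$$

*The cone.* Let $\Omega=\prod_s\mathbb Z_{k_s}$, with the product measure and coordinates $\tau_s$. Order the set $\Lambda=\{(s,t):s\ge1,\ 1\le t\le k_s+1\}$ lexicographically. Put

$$H=\ell^2(\Lambda)\oplus L^2(\Omega;\mathbb R^2),$$

and let $H_+$ be its cone of nonnegative elements. Define

$$\Phi_{s,t}=-\phi_s(\tau_s-t)\,u_s\quad(1\le t\le k_s),\qquad\Phi_{s,0}=\Phi_{s,k_s+1}=0 .$$

Let $a_{s,t}=3/(\varepsilon h_s)$ for $t\in\{1,k_s+1\}$, and $a_{s,t}=3\pi/(\varepsilon h_s\sqrt{k_s})$ for the other $t$. Then $a\in\ell^2(\Lambda)$ because $h_s\ge s$. On the standard basis of $\ell^2(\Lambda)$ set

$$Be_{s,t}=(\Phi_{s,t-1}-\Phi_{s,t})/a_{s,t}.$$

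For fixed $s$, the two end columns have norm at most $\varepsilon/3$. By (13), the remaining columns define an operator of norm at most $\varepsilon/3$. Columns with different $s$ are orthogonal, as they are independent and have mean zero. Hence $\|B\|\le\varepsilon$.

Let $A(p,q)=(p,q-Bp)$ and $K=A(H_+)$. Then $A^{-1}(p,\zeta)=(p,\zeta+Bp)$ and $K^*=(A^*)^{-1}H_+$. The cone $K$ is latticial and regular because $H_+$ is.

*The orbit.* For $0\le t\le k_s+1$, let $p_{s,t}$ be obtained from $a$ by replacing with $0$ all coordinates whose index is at most $(s,t)$. Let $\zeta_{s,t}$ equal $u_s$ where $\tau_s$ is one of the residues $1,\dots,t$, and $u_{s-1}$ elsewhere. Put $x_{s,t}=(p_{s,t},\zeta_{s,t})$. Since $x_{s,k_s+1}=x_{s+1,0}$, these points form a single sequence.

Telescoping gives $Bp_{s,t}=\Phi_{s,t}$. For $1\le t\le k_s$, the function $q_{s,t}=\zeta_{s,t}+\Phi_{s,t}$ vanishes on $\{\tau_s=t\}$. It is nonnegative elsewhere by (12) and (14). For $t=0$ and $t=k_s+1$ it is a positive constant vector. Hence $x_{s,t}\in K$.

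The difference $\Delta=x_{s,t-1}-x_{s,t}$ equals $(a_{s,t}e_{s,t},\eta)$, where

$$\eta=(u_{s-1}-u_s)\mathbf 1_{\{\tau_s=t\}}\quad(t\le k_s),\qquad\eta=0\quad(t=k_s+1).$$

By (14), $\eta$ is orthogonal to the columns of $B$ with index $s$. It is orthogonal to the others by independence. Thus $B^*\eta=0$ and $A^*\Delta=\Delta$.

Let $\Delta^\pm$ be the positive and negative parts of $\Delta$ with respect to $H_+$. Put $y=(A^*)^{-1}\Delta^+$ and $w=(A^*)^{-1}\Delta^-$. Then $y,w\in K^*$, $y=\Delta+w$ and

$$\langle w,x_{s,t}\rangle=\langle\Delta^-,A^{-1}x_{s,t}\rangle=\langle\eta^-,q_{s,t}\rangle=0 .$$

By (4), our sequence is a feasible orbit. Its increments tend to $0$, and therefore so do its inputs. Lemma 1 supplies $f$. The second component of $x_{s+1,0}$ is the constant function $u_s$, so the orbit has no weak limit. $\square$

## 4. Conclusions

On a polyhedral cone, both the convergence and the finite length of (1) are determined by the accumulated infeasibility of the iterates. No isotonicity, monotonicity or Lipschitz condition is involved. For the recursion with arbitrary inputs, each of the two criteria is valid on the polyhedral cones and on no other closed convex cone of a Hilbert space.

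The criteria refer to the values of $f$ along the generated sequence. Definition 1 gives a condition on the mapping which guarantees them in advance, and it extends the convergence theorem of [3] to every polyhedral cone.

The weaker property that all feasible orbits converge is not classified here in general. By Theorems 1 and 3, it is equivalent to polyhedrality for semialgebraic cones. In infinite dimension it holds for the positive cone of an $L^2$ space, and Theorem 4 shows that it depends on the inner product as well as on the order. A description of all cones with this property remains open.
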